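# Unavoidable Identity Subelections

Claude

*Autonomous unpublished manuscript*

**Abstract.** An identity subelection consists of voters who rank some set of candidates in the same order. We ask how large an identity subelection every election must contain. We prove that in every election with at least $N$ voters and at least $N$ candidates, and for every $r\le N$, some $r$ voters agree on $\lfloor N^{c/r^{80}}\rfloor$ candidates, where $c>0$ is an absolute constant. The exponents guaranteed previously were exponentially small in $r$, and impartial culture shows that no exponent above $1/r$ is possible. A large electorate is necessary: with few voters, the exponent can be exponentially small.

## 1 Introduction

Suppose that we inspect an election and find a group of voters who rank a long list of candidates identically. Have we learned something about this society? That depends on how much agreement we would have found in any election of the same size.

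Janeczko, Lang, Lisowski, and Szufa [9] call such a group, together with its list, an *identity subelection*. They show how to compute these subelections and search for them in real data. As a baseline they use impartial culture, where votes are independent and uniformly random. They note that some elections have smaller identities, and they expect the difference to be minor. This raises the question of how little agreement an election can contain.

**Example 1.** Consider the following four votes:

$$
\begin{aligned}
v_1&: a\succ b\succ c\succ d, &\qquad v_2&: b\succ a\succ d\succ c,\\
v_3&: c\succ d\succ a\succ b, &\qquad v_4&: d\succ c\succ b\succ a.
\end{aligned}
$$

No two voters agree on three candidates, and no three voters agree on two. Each voter takes a side on two issues: how to order the pairs $\{a,b\}$ and $\{c,d\}$, and how to order the candidates within the pairs. Both issues split the voters evenly.

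Under impartial culture, $r$ voters agree on roughly $m^{1/r}$ out of $m$ candidates. Larger versions of Example 1 bring the exponent down to $2^{-\Omega(r)}$, but they have few voters. We show that such a drop is impossible once voters are as numerous as candidates.

**Our Contribution.** Let $N(k,r)$ be the least $N$ such that every election with at least $N$ voters and at least $N$ candidates has $r$ voters who agree on $k$ candidates. Our main result, Theorem 3, states that

$$N(k,r)\le k^{r^{80}}$$

for all $k\ge2$ and all $r$ above an absolute constant. It makes no assumption about the votes. Impartial culture gives $N(k,r)\ge(k/e)^{r/2}$ for $k\ge r$, so in this range the exponent of $k$ grows polynomially with $r$.

To our knowledge, the best earlier upper bounds had the forms $k^{2^{\Theta(r)}}$ and $r\cdot k!$. For $k=2^r$, both are doubly exponential in $r$, whereas ours is $2^{r^{81}}$. We also show that the number of voters must grow polynomially with $k$: with only $\sqrt k$ voters, even $k^{2^{\Omega(r)}}$ candidates may not suffice (Proposition 2).

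Thus, for large elections, impartial culture is a valid baseline up to a polynomial change in the exponent. Our bounds are asymptotic and are not meant for small datasets.

**Related Literature.** Identity subelections appear in bioinformatics as order-preserving submatrices [4], and in combinatorics as common subsequences of permutations. Beame and Huynh-Ngoc [3] showed that two out of any three permutations of $m$ symbols have a common subsequence of length $m^{1/3}$. Beame, Blais, and Huynh-Ngoc [2] and Bukh and Zhou [6] constructed larger families with short common subsequences.

For $r$ permutations, the lower-bound argument gives the exponent $1/\binom{2r-1}{r}$ (see [6] and Observation 1). In the more demanding setting of monotone subarrays, Bucić, Sudakov, and Tran [5, Theorem 2.3] need $(2k)^{4^r}$ columns. These arguments use a number of voters that depends only on $r$. By Proposition 2, every such argument gives an exponent that is exponential in $r$.

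Our proof is information-theoretic and borrows several ideas. Labelling candidates by longest paths goes back to Seidenberg [11]. Sampling voters who fit a hidden random object is a form of dependent random choice [8]. Conditioning on samples until further samples are nearly independent is known from correlation rounding [1, 10] and from entropy proofs of the regularity lemma [13]. Measuring information by the ability to tell a real sample from a decoy resembles the approach of Steinke and Zakynthinou [12].

## 2 Identity Subelections

We write $[t]=\{1,\dots,t\}$. All logarithms have base $2$.

**Elections.** An election $E=(C,V)$ has a set $C$ of candidates and a set $V$ of voters. Every voter has a strict ranking of $C$, and different voters may have the same ranking.

**Identity.** An *identity of size $(k,r)$* consists of $k$ candidates and $r$ voters who all rank these candidates in the same order.

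**Heights.** Let $S$ be a set or a tuple of voters. Its *unanimity graph* [9] has an arc from $c$ to $c'$ if every voter in $S$ prefers $c$ to $c'$. The *height* $h_S(c)$ is the number of vertices on a longest path starting at $c$. We use two properties of heights:

- If every voter in $S$ prefers $c$ to $c'$, then $h_S(c)>h_S(c')$.
- If $S$ consists of $r$ distinct voters and there is no identity of size $(k,r)$, then $h_S$ takes values in $[k-1]$.

**Entropy.** We write $H$ for entropy and $I$ for mutual information. We assume familiarity with the chain rule and use two standard inequalities [7].

*Pinsker's inequality* implies that the total variation distance between two laws is at most the square root of their relative entropy. *Fano's inequality* says that if a variable with $q$ values can be guessed from $O$ with error probability $\eta$, then its entropy given $O$ is at most $H_2(\eta)+\eta\log q$. Here $H_2$ is the binary entropy function.

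Conversely, the entropy of a variable given $O$ is at least the smallest error probability of a guess based on $O$. Indeed, a law with largest atom $p$ has entropy at least $-\log p\ge1-p$.

## 3 Bounding Unavoidable Identities

We first see what can be avoided with random votes and with few voters. Then we turn to the main result.

### 3.1 Impartial Culture

**Proposition 1.** *For all $k,r\ge2$ we have $N(k,r)\ge(k/e)^{rk/(r+k)}$.*

*Proof.* Draw $N$ independent uniform rankings of $N$ candidates. The expected number of identities of size $(k,r)$ is at most $N^{r+k}/(k!)^r\le N^{r+k}(e/k)^{rk}$. This is less than $1$ when $N$ is below the stated bound. ∎

### 3.2 Few Voters

The following bounds are known. We include them for comparison.

**Observation 1.** *An identity of size $(k,r)$ exists if there are $k$ candidates and more than $(r-1)k!$ voters. It also exists if there are $2r-1$ voters and more than $(k-1)^{\binom{2r-1}{r}}$ candidates.*

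The first claim is the pigeonhole principle. For the second, any two candidates are ordered in the same way by some $r$ of the voters. Hence a candidate is determined by its heights for the $\binom{2r-1}{r}$ sets of $r$ voters.

With few voters, the exponent has to be exponential. We show this with a random version of the lexicographic constructions of [2].

**Proposition 2.** *For all $r\ge8$ and $k\ge2$, some election with $\lfloor\sqrt k\rfloor$ voters and at least $k^{2^{r/2-4}}$ candidates has no identity of size $(k,r)$.*

*Proof.* Let $u=\lceil\log k\rceil$ and $\ell=\lceil u2^{r/2-4}\rceil\le u2^{r/2-3}$. The candidates are the vectors in $\{0,1\}^\ell$. Each voter $v$ draws a uniform vector $\sigma_v\in\{0,1\}^\ell$ and ranks the candidates $c$ by the lexicographic order of $c\oplus\sigma_v$.

The probability that the vectors of some $r$ voters coincide in $u$ coordinates is at most

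$$2^{ur/2}\,(e\ell/u)^u\,2^{-(r-1)u}\le(e/4)^u<1.$$

Fix an outcome where this does not happen, and consider an identity with $r$ voters. Any two of its candidates first differ in a coordinate where the vectors of these voters coincide. So the identity has at most $2^{u-1}<k$ candidates. ∎

### 3.3 Many Voters

**Theorem 3.** *There is an absolute constant $r_0$ such that, for all $r\ge r_0$ and $k\ge2$, every election with at least $k^{r^{80}}$ voters and at least $k^{r^{80}}$ candidates has an identity of size $(k,r)$.*

The complete proof is in Appendix A.

*Proof Sketch.* If there is no such identity, then the height $h_S(x)$ carries at most $\log k$ bits, for every set $S$ of $r$ voters. We construct a random candidate $x$ and a random set $S$ for which it carries more.

We hide $x$ and locate it gradually, by asking sampled voters for intervals of their rankings that contain it. Since heights are small, the answers of $r$ voters must be correlated. This keeps a voter's next answer uncertain even when a limited amount of side information is available.

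In each round we also generate a *decoy* answer for every voter. The voter's *sign* tells whether the true answer lies above the decoy, lies below it, or meets it. We choose a sparse random set $J$ of rounds and sample $r$ voters with equal signs throughout $J$. The electorate is large, so these voters are almost always distinct. In each round of $J$ with a nonzero sign, the height of $x$ tells the true answers from the decoys.

It remains to show that this is new information. By repeatedly conditioning on sampled voters, we make true answers and decoys nearly interchangeable in a typical round outside $J$. To add such a round to $J$, we take $r^5$ voters with equal signs on $J$ and keep $r$ who also have equal signs in the new round. This selection is unchanged if true answers and decoys are swapped, so it does not reveal which are which. On average, each round of $J$ therefore contributes $\Omega(r^{-3})$ bits to the height, which is too much in total. ∎

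**Corollary 4.** *There is an absolute constant $c>0$ such that, for all $r\le N$, every election with at least $N$ voters and at least $N$ candidates has $r$ voters who agree on $\lfloor N^{c/r^{80}}\rfloor$ candidates. Moreover, all but fewer than $N$ voters can be partitioned into such groups, each with its own list of candidates.*

*Proof.* Take $c=r_0^{-80}$ and $k=\lfloor N^{c/r^{80}}\rfloor$. The case $k=1$ is trivial. Otherwise, apply Theorem 3 with $\max(r,r_0)\le rr_0$ in place of $r$. For the partition, remove one group at a time while at least $N$ voters remain. ∎

For example, some $\lfloor(\log N)^{1/160}\rfloor$ voters always agree on $2^{\Omega(\sqrt{\log N})}$ candidates. For groups of this size, Observation 1 guarantees only $O(\log N/\log\log N)$ candidates.

## 4 Summary and Future Work

We showed that every election with $N$ voters and $N$ candidates has $r$ voters who agree on $N^{1/\mathrm{poly}(r)}$ candidates, and that no such guarantee holds for small electorates.

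We have not determined the degree of the polynomial, and we made no attempt to optimize the number $80$. The main open question is whether $N(k,r)\le k^{O(r)}$, as impartial culture suggests. It would also be interesting to know whether $rk^{O(1)}$ voters suffice when there are $k^{\mathrm{poly}(r)}$ candidates. Finally, one can ask which forms of disagreement force a large antagonism subelection in the sense of [9].

## A Full Proof of Theorem 3

Throughout, $r$ is sufficiently large, and all asymptotic estimates are uniform in $k$. Set

$$\kappa=\lceil\log k\rceil,\qquad q=4r,\qquad R=r^5,\qquad \varepsilon=r^{-7},\qquad t=2r^{72},$$

$$D=r^4\kappa,\qquad M=tD,\qquad L=r^3M,\qquad N=2^L.$$

Since $L=2r^{79}\kappa\le r^{80}\log k$, we may delete voters and candidates until exactly $N$ of each remain. Suppose, for a contradiction, that there is no identity of size $(k,r)$. We write $\operatorname{avg}$ for the average over $\tau\in[M]$.

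An *interval* of a voter is a set of candidates that the voter ranks consecutively. The *dyadic intervals of depth $d$*, for $0\le d\le L$, are obtained by cutting the ranking into $2^d$ equal intervals. Every interval is partitioned by its maximal dyadic subintervals, and at most two of these have the same depth.

### A.1 Interviewing the Voters

**Description of the Interview.** Choose independently a uniform candidate $x$, uniform voters $v_1,\dots,v_t$, and sets $Q_1,\dots,Q_M\subseteq[t]$. Each $Q_\tau$ equals $[t]$ with probability $1/t$, and is otherwise a uniform set of size $r-1$. We call $Q=(Q_1,\dots,Q_M)$ the *schedule*. Note that $\Pr[i\in Q_\tau]\le r/t$.

Every index $i\in[t]$ has a current dyadic interval of $v_i$, initially $C$. Let $X_\tau$ be the intersection of the current intervals after round $\tau$, with $X_0=C$. In round $\tau$ we do the following for every $i$.

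1. Cut the current interval of $i$ into $q$ consecutive, possibly empty, pieces, each containing at most $\lceil|X_{\tau-1}|/q\rceil$ members of $X_{\tau-1}$. Use a fixed rule that depends only on the voter, the interval, and $X_{\tau-1}$.
2. Let $g_{i,\tau}\in[q]$ be the number of the piece containing $x$. Let the *answer* $A_{i,\tau}$ be the maximal dyadic subinterval of this piece that contains $x$.
3. If $i\in Q_\tau$, then the answer is *revealed* and becomes the current interval of $i$.

Let $G_\tau$ consist of the schedule, all $t$ voters, and all answers revealed up to round $\tau$. Given $G_\tau$, the candidate $x$ is uniform on $X_\tau$.

We use two properties of the interview repeatedly. First, its law is invariant under permutations of $[t]$. Second, the variables $g_{i,\tau}$ and $A_{i,\tau}$ are determined by $x$, the voters, and $Q_1,\dots,Q_{\tau-1}$. So their conditional entropies given a record of earlier rounds do not depend on the value of $Q_\tau$.

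We call $v_1$ the *test voter* and write $g_\tau=g_{1,\tau}$ and $A_\tau=A_{1,\tau}$. Let $P=\{t/2+1,\dots,t\}$. We define two parts of $G_\tau$:

- $F^0_\tau$ consists of the schedule, the voters indexed by $P$, and their answers revealed up to round $\tau$.
- $W^0_\tau$ consists of $v_1$ and its answers revealed up to round $\tau$.

Finally, put $\alpha_\tau=H(A_\tau\mid F^0_{\tau-1},W^0_{\tau-1})$.

**Lemma 1.** *The following hold:*

1. $\operatorname{avg} I(g_\tau;G_\tau\mid G_{\tau-1})\ge 1/(2r)$.
2. $\operatorname{avg}\alpha_\tau\le4r^3$.
3. $I(v_1;x,F^0_M)\le r^2D$.

*Proof.* Let $\nu=\sum_\tau|Q_\tau|$, so that $\mathbb E\nu\le rM$. Let $\Delta$ list the increases in depth caused by the $\nu$ revealed answers. These are nonnegative integers with sum at most $tL$. Given the schedule, the number of possible lists is at most

$$\binom{tL+\nu}{\nu}\le z^{-\nu}(1-z)^{-tL}\qquad\text{for every }z\in(0,1).$$

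Taking $z=1/(tr^3)$ gives

$$H(\Delta\mid Q)=O(rM\log r).\tag{1}$$

*Part 1.* Given the earlier rounds, a revealed answer is determined by its piece, its depth, and one more bit. Hence

$$\mathbb E\log\frac{N}{|X_M|}=H(G_M\mid G_0)\le H(\Delta\mid Q)+rM\log(2q)=O(rM\log r).$$

By Markov's inequality, $|X_M|<\sqrt N$ has probability $O(r^{-2}\log r)$. Whenever $|X_{\tau-1}|\ge\sqrt N$, each value of $g_\tau$ has conditional probability at most $1/q+N^{-1/2}$. As $X_M\subseteq X_{\tau-1}$, we obtain

$$H(g_\tau\mid G_{\tau-1})\ge\log q-o(1/r).\tag{2}$$

Let $h$ be the height of $x$ for $(v_1,\dots,v_r)$, and let $\mathbf g_\tau=(g_{1,\tau},\dots,g_{r,\tau})$. These voters are distinct except with probability at most $r^2/N$. So $H(h\mid G_0)\le\kappa+Lr^2/N\le2\kappa$. When $Q_\tau=[t]$, the record $G_\tau$ determines $\mathbf g_\tau$. Therefore

$$2\kappa\ge\sum_\tau I(h;G_\tau\mid G_{\tau-1})\ge\frac1t\sum_\tau I(h;\mathbf g_\tau\mid G_{\tau-1}).$$

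It follows that $\operatorname{avg} I(h;\mathbf g_\tau\mid G_{\tau-1})\le2\kappa/D\le1$.

The grid $[q]^r$ is covered by at most $rq^{r-1}=q^r/4$ lines in direction $(1,\dots,1)$. If two candidates give different points on one line, then all $r$ voters order them in the same way, so their heights differ. Hence $H(\mathbf g_\tau\mid G_{\tau-1},h)\le r\log q-2$, and

$$\operatorname{avg} H(\mathbf g_\tau\mid G_{\tau-1})\le r\log q-1.$$

The set $Q_\tau$ contains either the index $1$ or $r-1$ other indices. By symmetry and the chain rule,

$$H(g_\tau\mid G_\tau)\le H(g_{1,\tau}\mid g_{2,\tau},\dots,g_{r,\tau},G_{\tau-1})\le\tfrac1rH(\mathbf g_\tau\mid G_{\tau-1}).$$

Thus $\operatorname{avg} H(g_\tau\mid G_\tau)\le\log q-1/r$. Together with (2), this proves Part 1.

*Part 2.* The revealed answers of a voter are determined by that voter, $x$, $Q$, and $\Delta$. So (1) gives

$$H(F^0_M,W^0_M\mid F^0_0,W^0_0)\le L+H(\Delta\mid Q)\le2L.$$

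By symmetry, $H(A_{i,\tau}\mid F^0_{\tau-1},W^0_{\tau-1})=\alpha_\tau$ for every $i\in P$. The set $Q_\tau$ meets $P$ with probability at least $1/2$. Hence round $\tau$ contributes at least $\alpha_\tau/2$ to the left-hand side, and $\sum_\tau\alpha_\tau\le4L=4r^3M$.

*Part 3.* The $t/2$ voters indexed outside $P$ are independent of each other and of $(x,F^0_0)$. By symmetry,

$$\tfrac t2\,I(v_1;x,F^0_M)\le I\big((v_i)_{i\notin P};x,F^0_M\big)\le H(F^0_M\mid x,F^0_0)\le H(\Delta\mid Q).$$

The claim follows from (1). ∎

### A.2 Decoys and Peers

**Contexts.** We will enlarge the probability space several times. At each stage we keep a *context*, which consists of the following random variables.

- A *state* $\omega$, which determines $x$.
- A variable $U$, consisting of $v_1$ and some random seeds. We call $\Pi=(U,A_1,\dots,A_M)$ the *file* of the test voter.
- *Public records* $F_0,\dots,F_M$ and *hints* $Z_1,\dots,Z_M$, all determined by $\omega$.
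- *Personal records* $W_0,\dots,W_M$, determined by $\Pi$ and $F_0$.

Each record determines the earlier records of the same kind. In the initial context, $\omega=(x,F^0_M)$, $U=v_1$, $F_\tau=F^0_\tau$, $W_\tau=W^0_\tau$, and the hints are constant.

Let $\pi_\tau(\cdot\mid z,f,w)$ be the law of $A_\tau$ given $(Z_\tau,F_{\tau-1},W_{\tau-1})=(z,f,w)$. If this event has probability zero, take any law on the nonempty intervals of the voter named in $w$.

**The Experiment.** Given a context, we proceed as follows.

1. Choose $J\subseteq[M]$ by including each round with probability $1/t$, independently of everything else.
2. For every $\tau\in[M]$, use a new *public seed* to draw $\tilde Z_\tau$ from the law of $Z_\tau$ given $F_{\tau-1}$. Use a new *private seed* to draw the *decoy* $\tilde A_\tau$ from $\pi_\tau(\cdot\mid\tilde Z_\tau,F_{\tau-1},W_{\tau-1})$. Append all new private seeds to $U$, and thus to $\Pi$.
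3. Let the *sign* $Y_\tau$ be $+$ if $v_1$ ranks all of $A_\tau$ above all of $\tilde A_\tau$. Let it be $-$ if $v_1$ ranks all of $A_\tau$ below all of $\tilde A_\tau$, and $0$ if the two intervals meet.
4. Let $\gamma$ consist of $\omega$, $J$, all new public seeds, and $(Y_\tau)_{\tau\in J}$. Draw *peers* $\Pi^1,\Pi^2,\dots$ from the law of $\Pi$ given $\gamma$. Given $\gamma$, they are independent of each other and of everything else.

Formally, a seed is a finite table with one independent sample from each of the relevant conditional laws. The new seeds in Step 2 are independent of each other, of $J$, and of all earlier variables.

From $\gamma$ and $\Pi^i$ we compute $U^i$, $W^i_\tau$, $A^i_\tau$, $\tilde A^i_\tau$, and $Y^i_\tau$ by the same rules as for the test voter. The pair $(\gamma,\Pi^i)$ has the same law as $(\gamma,\Pi)$. In particular, $x\in A^i_\tau$ for all $\tau$, and $Y^i_\tau=Y_\tau$ for all $\tau\in J$.

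Let $\hat W_\tau$ consist of $W_\tau$, the new private seeds of the rounds in $J$, and the answers $A_\sigma$ with $\sigma\in J$ and $\sigma\le\tau$. Let $T_\tau$ consist of $J$, the new public seeds of the rounds in $J$, and $\hat W^1_\tau,\dots,\hat W^R_\tau$. Define

$$
\begin{aligned}
a_\tau&=I(Z_\tau;T_{\tau-1}\mid F_{\tau-1}),\\
b_\tau&=H(A^1_\tau\mid Z_\tau,F_{\tau-1},W^1_{\tau-1})-H(A^1_\tau\mid Z_\tau,F_{\tau-1},T_{\tau-1},A^2_\tau,\dots,A^R_\tau).
\end{aligned}
$$

The context is *stable* if $\operatorname{avg} a_\tau\le\varepsilon$ and $\operatorname{avg} b_\tau\le\varepsilon/R$. Informally, the peers' records say little about the next hint, and their next answers are nearly independent given this hint.

**Refinement.** If the context is not stable, we keep the enlarged $U$ and make the replacements

$$\omega\leftarrow(\gamma,\Pi^1,\dots,\Pi^R),\qquad F_\tau\leftarrow(F_\tau,T_\tau),\qquad W_\tau\leftarrow\hat W_\tau.$$

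If $\operatorname{avg} b_\tau>\varepsilon/R$, we also replace $Z_\tau$ with $(Z_\tau,A^1_\tau,\dots,A^R_\tau)$. We then run a new experiment in the new context.

**Lemma 2.** *We reach a stable context after $s<r^{31}$ refinements. In every experiment, including the one in the stable context, $I(U;\gamma)\le r^{32}D$.*

*Proof.* Consider the nonnegative quantities

$$\Psi_1=\operatorname{avg} H(A_\tau\mid Z_\tau,F_{\tau-1},W_{\tau-1}),\qquad\Psi_2=\operatorname{avg} H(Z_\tau\mid F_{\tau-1}).$$

Initially, $\Psi_1\le4r^3$ by Lemma 1, and $\Psi_2=0$. No refinement increases $\Psi_1$.

Suppose that a refinement changes the hints. Since $\Pi,\Pi^1,\dots,\Pi^R$ are exchangeable given $\gamma$, it decreases $\Psi_1$ by at least $\operatorname{avg} b_\tau>r^{-12}$. So there are at most $4r^{15}$ such refinements. Each increases $\Psi_2$ by at most $R\cdot\operatorname{avg}\alpha_\tau\le4r^8$.

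Every other refinement decreases $\Psi_2$ by $\operatorname{avg} a_\tau>r^{-7}$. So there are at most $16r^{30}$ of those, and the bound on $s$ follows.

Initially, $I(U;\omega)\le r^2D$. Adding $J$ and the independent seeds does not change this mutual information. Adding $(Y_\tau)_{\tau\in J}$ to the state increases it by at most $\mathbb E|J|\log3\le2D$. Adding the peers does not change it, because they are independent of $U$ given $\gamma$. Hence $I(U;\gamma)\le r^2D+2(s+1)D\le r^{32}D$. ∎

From now on we work in the stable context.

### A.3 Answers Remain Uncertain

We have to check that the refinements have not made the answers predictable. Write $K_\tau=(F_\tau,W_\tau)$. Sample $K_{\tau-1}$ and then draw two intervals independently from the law of $A_\tau$ given $K_{\tau-1}$. Let $d_\tau$ be the probability that they are disjoint.

**Lemma 3.** $\operatorname{avg} d_\tau\ge r^{-3}$.

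*Proof.* By the chain rule,

$$I(K_\tau;G_M\mid G_\tau)\le I(K_{\tau-1};G_M\mid G_{\tau-1})-I(K_{\tau-1};G_\tau\mid G_{\tau-1})+H(K_\tau\mid K_{\tau-1},G_\tau).$$

Summing over $\tau$ gives

$$\sum_\tau I(K_{\tau-1};G_\tau\mid G_{\tau-1})\le I(K_0;G_M\mid G_0)+\sum_\tau H(K_\tau\mid K_{\tau-1},G_\tau).\tag{3}$$

The first term on the right is zero in the initial context. A refinement adds to $K_0$ the set $J$ and some seeds, which are independent of all earlier variables. It also adds parts of $U^1,\dots,U^R$. Given $\gamma$, each $U^i$ is independent of $G_M$ and of everything added before it. So it increases the term by at most $I(U^i;\gamma)\le r^{32}D$. The first term is therefore at most $sRr^{32}D\le r^{68}D$.

Beyond $K_{\tau-1}$ and $G_\tau$, the record $K_\tau$ contains only round-$\tau$ answers of the test voter and of the $sR$ stored peers. Consider one of these files. Its answer is recorded exactly when $1\in Q_\tau$ or when $\tau$ lies in one of the sets $J$ used for its personal record. This event is determined by $K_0$ and has probability at most $(r+s)/t$.

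Jointly with $F^0_M$ and these sets $J$, the voter and the answers in this file have the same law as those of the test voter. Moreover, the sets $J$ are independent of the interview. So the answer contributes at most $(r+s)\alpha_\tau/t$ to $H(K_\tau\mid K_{\tau-1},G_\tau)$. The last sum in (3) is thus at most

$$(sR+1)(r+s)\cdot4r^3D=O(r^{70}D).$$

As $M=2r^{72}D$, we get $\operatorname{avg} I(K_{\tau-1};G_\tau\mid G_{\tau-1})=O(r^{-2})$. Furthermore,

$$
\begin{aligned}
H(g_\tau\mid G_{\tau-1},K_{\tau-1})&\ge I(g_\tau;G_\tau\mid G_{\tau-1},K_{\tau-1})\\
&\ge I(g_\tau;G_\tau\mid G_{\tau-1})-I(K_{\tau-1};G_\tau\mid G_{\tau-1}).
\end{aligned}
$$

By Lemma 1, the left-hand side has average at least $1/(4r)$.

Let $\eta_\tau$ be the smallest error probability in guessing $g_\tau$ from $(G_{\tau-1},K_{\tau-1})$, and let $\eta=\operatorname{avg}\eta_\tau$. Fano's inequality and concavity give $H_2(\eta)+\eta\log q\ge1/(4r)$. Hence $\eta\ge r^{-1.4}$.

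Now fix a value of $K_{\tau-1}$. This fixes the voter $v_1$. Draw $G_{\tau-1}$ from its conditional law, and then draw two answers independently given $(G_{\tau-1},K_{\tau-1})$. Let $p(K_{\tau-1})$ be the probability that these answers are disjoint. Answers from different pieces are disjoint, and two independent samples coincide with probability at most the largest atom of their law. So $\mathbb E\,p(K_{\tau-1})\ge\eta_\tau$.

Perform this procedure twice, independently given $K_{\tau-1}$. Suppose that both pairs are disjoint. Among the two upper intervals, take the one that ends earlier in the ranking, breaking ties arbitrarily. It is disjoint from the lower interval of the other pair. Each of the four ways of taking one interval from each pair gives two independent samples of $A_\tau$ given $K_{\tau-1}$. Therefore

$$4d_\tau\ge\mathbb E\,p(K_{\tau-1})^2\ge\eta_\tau^2,$$

and $\operatorname{avg} d_\tau\ge\eta^2/4\ge r^{-3}$. ∎

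### A.4 The Information in a Height

Consider the experiment in the stable context. Let $S$ be the tuple of voters of the first $r$ peers. For $\tau\in J$, define the *unordered* pair

$$B_\tau=\big\{(A^1_\tau,\dots,A^r_\tau),\ (\tilde A^1_\tau,\dots,\tilde A^r_\tau)\big\}.$$

Let $O_\tau$ consist of $S$, $B_\tau$, and all pairs $(B_\sigma,Y_\sigma)$ with $\sigma\in J$ and $\sigma<\tau$. For $j\subseteq[M]$, put

$$\Theta(j)=\sum_{\tau\in j}H(Y_\tau\mid O_\tau,\,J=j).$$

We bound $\mathbb E\,\Theta(J)$ from both sides.

**Lemma 4.** $\mathbb E\,\Theta(J)\le2\kappa$.

*Proof.* We first show that $S$, $B_\tau$, and $h_S(x)$ determine $Y_\tau$ for $\tau\in J$. All peers have sign $Y_\tau$, so $B_\tau$ shows whether $Y_\tau=0$. If $Y_\tau\ne0$, then one tuple in $B_\tau$ lies above the other for every voter in $S$. Let $X$ be the intersection of the intervals in the upper tuple. If $Y_\tau=+$, then $x\in X$. If $Y_\tau=-$, then every member of $X$ has height greater than $h_S(x)$. So $Y_\tau=+$ exactly when $X$ contains a candidate of height $h_S(x)$.

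Condition on $J$ and $S$. By the above and the chain rule,

$$\sum_{\tau\in J}H(Y_\tau\mid O_\tau)=\sum_{\tau\in J}I(h_S(x);Y_\tau\mid O_\tau)\le H(h_S(x)).$$

This is at most $\kappa$ if the voters in $S$ are distinct. In any case, the sum is at most $2|J|$.

It remains to bound the probability of a repeated voter. Let $p$ be the conditional probability, given $\gamma$, of the actual value of $v_1$. Two peers have the same voter with probability $\mathbb Ep$. By Lemma 2,

$$\mathbb E\log(Np)=I(v_1;\gamma)\le r^{32}D.$$

The negative part of $\log(Np)$ has expectation at most $1$, because $y\log(1/y)\le1$ for all $y>0$. By Markov's inequality,

$$\mathbb Ep\le N^{-1/2}+\Pr[p>N^{-1/2}]\le N^{-1/2}+\frac{2(r^{32}D+1)}{L}=O(r^{-43}).$$

So $S$ has a repetition with probability $O(r^{-41})$. Since $\mathbb E|J|^2\le2D^2$, the Cauchy–Schwarz inequality shows that this event contributes $O(r^{-20}D)\le\kappa$ to $\mathbb E\,\Theta(J)$. ∎

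**Lemma 5.** $\mathbb E\,\Theta(J)\ge r\kappa/4$.

*Proof.* Fix a round $\tau$.

*An ideal law.* We compare the real law of $(F_{\tau-1},T_{\tau-1},Z_\tau,A^1_\tau,\dots,A^R_\tau)$ with the following *ideal* law:

1. Draw $(F_{\tau-1},T_{\tau-1})$ from its real law.
2. Draw $Z_\tau$ from its law given $F_{\tau-1}$ alone.
3. Draw the answers $A^i_\tau$ independently from $\pi_\tau(\cdot\mid Z_\tau,F_{\tau-1},W^i_{\tau-1})$.

The relative entropy of the real law with respect to the ideal one is

$$a_\tau+\sum_{i=1}^RH(A^i_\tau\mid Z_\tau,F_{\tau-1},W^i_{\tau-1})-H(A^1_\tau,\dots,A^R_\tau\mid Z_\tau,F_{\tau-1},T_{\tau-1}).$$

By the chain rule and the exchangeability of the peers, this is at most $a_\tau+Rb_\tau$. Let $\delta_\tau(j)$ be the total variation distance between the two laws given $J=j$. Recall that $J$ is part of $T_{\tau-1}$, and that $\Pr[\tau\notin J]\ge1/2$. Stability, Pinsker's inequality, and concavity of the square root give

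$$\operatorname{avg}\,\mathbb E[\delta_\tau(J)\mid\tau\notin J]\le2\sqrt\varepsilon.\tag{4}$$

Now fix $j$ with $\tau\notin j$, condition on $J=j$, and write $\delta=\delta_\tau(j)$. The signs recorded in $\gamma$ do not involve the new seeds of round $\tau$. Hence the public seed of this round and the peers' private seeds of this round are independent of each other and of all the variables compared above.

We may therefore extend both laws by generating $\tilde Z_\tau$ and the decoys $\tilde A^i_\tau$ as in the experiment. Their distance remains $\delta$. The extended ideal law is invariant under the *swap*

$$(Z_\tau,A^1_\tau,\dots,A^R_\tau)\longleftrightarrow(\tilde Z_\tau,\tilde A^1_\tau,\dots,\tilde A^R_\tau),$$

which fixes $(F_{\tau-1},T_{\tau-1})$ and reverses all the signs $Y^i_\tau$.

*Adding the round $\tau$.* In the real experiment with $J=j$, select peer $1$ and the first $r-1$ later peers with $Y^i_\tau=Y^1_\tau$. They exist almost surely. The pair $(\gamma,Y^1_\tau)$ has the law of $(\gamma,Y_\tau)$. Given this pair, the selected peers are independent samples from the corresponding conditional law of $\Pi$. The rules for computing decoys and signs do not involve the current set $J$. So the selected peers, jointly with $\omega$ and the public seeds, are distributed exactly as the first $r$ peers in the experiment with $J=j\cup\{\tau\}$.

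We can thus evaluate $H(Y_\tau\mid O_\tau,J=j\cup\{\tau\})$ by computing $O_\tau$ from the selected peers and using $Y^1_\tau$ as the sign.

Let $\mathcal E$ be the event that $Y^1_\tau\ne0$ and at least $r$ of the first $R$ peers have sign $Y^1_\tau$. On $\mathcal E$, all selected peers are among the first $R$. Their voters, and their answers, decoys, and signs in the rounds of $j$ before $\tau$, are determined by $(F_{\tau-1},T_{\tau-1})$ and the selected indices. So, on $\mathcal E$, the variable $O_\tau$ is defined under the ideal law as well.

The swap preserves $\mathcal E$, the selected indices, and $O_\tau$, but it reverses $Y^1_\tau$. Hence, for every rule that guesses $Y^1_\tau$ from $O_\tau$, the ideal probability that $\mathcal E$ holds and the guess is wrong is at least $\frac12\Pr_{\rm ideal}[\mathcal E]$. Under the real law, this probability is smaller by at most $\delta$.

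*The probability of $\mathcal E$.* Under the ideal law, $A^1_\tau$ and $\tilde A^1_\tau$ are independent and identically distributed given $(F_{\tau-1},W^1_{\tau-1})$. On average, their conditional law is within distance $\delta$ of the real conditional law of $A^1_\tau$. Moreover, the real law of $(F_{\tau-1},W^1_{\tau-1},A^1_\tau)$ given $J=j$ is the law of $(F_{\tau-1},W_{\tau-1},A_\tau)$. It follows that

$$\Pr\nolimits_{\rm ideal}[Y^1_\tau\ne0]\ge d_\tau-2\delta.$$

Among the first $R$ peers, fewer than $2r$ have a nonzero sign that occurs fewer than $r$ times. The peers are exchangeable under the ideal law too, so

$$\Pr\nolimits_{\rm ideal}[\mathcal E]\ge d_\tau-2\delta-2r/R.$$

Since conditional entropy is at least the smallest error probability of a guess,

$$H(Y_\tau\mid O_\tau,\,J=j\cup\{\tau\})\ge\frac{d_\tau}{2}-\frac rR-2\delta_\tau(j).$$

*Summing over the rounds.* For $\tau\notin j$ we have $\Pr[J=j\cup\{\tau\}]=\frac1t\Pr[J=j\mid\tau\notin J]$. Using Lemma 3 and (4), we conclude that

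$$\mathbb E\,\Theta(J)\ge\frac Mt\left(\frac{r^{-3}}2-r^{-4}-4r^{-7/2}\right)\ge\frac{Dr^{-3}}4=\frac{r\kappa}4.\qquad∎$$

For large $r$, Lemmas 4 and 5 contradict each other. So the election has an identity of size $(k,r)$, which proves Theorem 3. ∎
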